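# Hyper-Minrank with Five Senders: Simulating Quadratic Nondeterministic Time by Sparse Index Coding Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hyper-minrank of Khalesi and Elia is the optimal length of a binary scalar linear multi-sender index code. For $K$ receivers, a fixed number of senders, bounded side information and $\Delta$ surplus message copies, their exact algorithm takes time $2^{K\Delta+O(K)}$. We study how far this exponent can be lowered.

Our main result is that any nondeterministic computation of time $O(t^2)$, on an input of length $t$, can be encoded by an instance with five senders and only $t^{1+o(1)}$ receivers, each knowing at most nine messages. Such instances have $O(K\log K)$ bits. It follows unconditionally that no multitape Turing machine, even a nondeterministic one, decides their hyper-minrank threshold problem in time $O(K^{2-\epsilon})$.

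We also give deterministic algorithms for bounded side information. They take time $2^{O(K+\Delta^2)}$ for any fixed number of senders, and time $2^{O(K)}$ for at most four senders. For $\Delta\le K$, neither exponent can be lowered by a power of $K$, under the unproved hypothesis that quadratic nondeterministic time has no deterministic simulation in time $2^{O(t^{2-\epsilon})}$.

## I. Introduction

In *index coding*, introduced by Birk and Kol [1], a broadcast serves several receivers that already hold some of the messages. Bar-Yossef *et al.* [2] identified the optimal scalar linear length with the minrank of the side-information graph. In the *multi-sender* version of Ong, Ho and Lim [3], the messages are spread over several senders, possibly with repetition. Li, Ong and Johnson [4], and Kim and No [5], expressed the optimal linear length in this version as a rank minimization. Khalesi and Elia [6] expressed it as the *hyper-minrank* of a hypergraph, whose coupled hyperedges describe cancellation between senders, and gave an exact algorithm for it.

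*The cost of exact search.* Suppose that sender $n\in[N]$ stores the messages in $\mathcal M_n$, and that receiver $k\in[K]$ knows those in $\mathcal R(k)$. Put

$$\sigma\triangleq\sum_k|\mathcal R(k)|,\qquad \Delta\triangleq\sum_n|\mathcal M_n|-K .$$

When $N$ and all $|\mathcal R(k)|$ are bounded, the exhaustive search of [4] has exponent $\Theta(K^2)$, while the searches of [5] and [6] have exponent $K\Delta+O(K)$. The regime singled out in [6, Lemma 5] is $\Delta\le\delta K$ for a small constant $\delta$.

An instance in this regime has only $O(K\log K)$ bits, and without replication it is solved in time $2^{O(K)}$. One might therefore suspect that the exponent $\delta K^2$, which comes from the coupled hyperedges, is an artifact of the enumeration.

*Known lower bounds and related work.* Minrank is NP-hard to compute [7] and to approximate within any constant factor [8]. These results give neither an unconditional time bound nor an exponent larger than the input length. Perles and Weinstein [9] compute minrank in time exponential in the square of the treewidth. They also pack satisfiability on $v$ variables into matrix completion instances of width $O(\sqrt v)$. Their square root concerns the width, whereas ours concerns the length of the entire instance.

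The use of a time hierarchy to obtain an unconditional bound for a natural NP-complete problem goes back at least to Grandjean [10]. The four subspace problem of Gelfand and Ponomarev [11] was recently linked to the capacity of distributed linear computation by Sun [12]. There the subspaces describe the instance. Here they describe the unknown code.

**Our results (From four senders to five).** We view a code as a configuration of $N$ subspaces, one per sender. Up to a change of basis, there are only $2^{O(K)}$ configurations of four subspaces, and we show how to search through them. Five subspaces can carry two unknown linear operators. We show that sparse side information can force these operators to encode $K^{2-o(1)}$ steps of an arbitrary nondeterministic computation.

One hypothesis is used, and only for the claims that an exponential running time is optimal.

> **Hypothesis ES (exhaustive search).** For every $\epsilon>0$, $\mathrm{NTIME}(t^2)\not\subseteq\mathrm{DTIME}(2^{O(t^{2-\epsilon})})$.

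This is a strong assumption, which we discuss in Remark 2.

**Summary of main contributions:**

- **Simulation by five senders.** Every language in $\mathrm{NTIME}(t^2)$ reduces, in time $t^{1+o(1)}$, to hyper-minrank with $N=5$ and $|\mathcal R(k)|\le9$ (Theorem 1).
- **Lower bounds.** Even for $\Delta\le\delta K$, these instances admit no nondeterministic algorithm of time $O(K^{2-\epsilon})$. Under ES, they admit no deterministic algorithm of time $2^{O(K^{2-\epsilon})}$ (Corollary 1).
- **Algorithms.** The term $K\Delta$ can be replaced by $\Delta^2/2+O(\Delta)$ for any number of senders (Theorem 2), and by $O(K)$ for at most four senders (Theorem 3).

**Paper organization.** Section II formulates the problem and shows that unicast receivers can enforce prescribed linear combinations. Section III proves the simulation theorem and the lower bounds. Section IV presents the algorithms and compares the exponents, and Section V concludes.

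*Notations.* All linear algebra is over $\mathbb F=\mathbb F_2$. For subspaces $C_1,\dots,C_N$ and $S\subseteq[N]$, we write $C_S\triangleq\sum_{n\in S}C_n$, and we abbreviate $C_{\{2,3\}}$ to $C_{23}$. Time is measured on multitape Turing machines, $t$ denotes the length of an input word, and an instance is given by the lists $\mathcal M_n$ and $\mathcal R(k)$.

## II. Problem Formulation and Elimination of General Demands

Receiver $k$ wants the bit $x_k$. The *type* of this message is the nonempty set $\mathcal M(k)\triangleq\{n:k\in\mathcal M_n\}$. We write $\mathcal G$ for the instance, or equivalently for its side-information hypergraph.

**Definition 1 (Fitting and hyper-minrank [6]).** A matrix $[\mathbf A_1\cdots\mathbf A_N]$, with $\mathbf A_n\in\mathbb F^{K\times K}$, *fits* $\mathcal G$ if:

1. column $k$ of $\mathbf A_n$ is zero unless $n\in\mathcal M(k)$;
2. the sum $\mathbf F=\sum_n\mathbf A_n$ satisfies $\mathbf F(k,k)=1$, and $\mathbf F(k,k')=0$ for $k'\notin\mathcal R(k)\cup\{k\}$.

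The minimum of $\sum_n\operatorname{rank}\mathbf A_n$ over fitting matrices is $\operatorname{hyper-minrank}(\mathcal G)$.

This is the matrix form of the definition in [6]. At a given position $(k,k')$, the demand hyperedges select an odd set of senders, the cached-data hyperedges an arbitrary set, and the coupled hyperedges an even set.

A *form* is a linear combination of the messages. It is *local* if some sender stores all the messages in it. A *code space* is a space spanned by local forms.

**Lemma 1 (Rows and columns).** *Let $\mathbf B$ be a matrix whose columns $\mathbf b_k$ are indexed by the messages. The following three numbers are equal, and we denote them by $\rho(\mathbf B)$:*

- *the minimum of $\sum_n\operatorname{rank}\mathbf A_n$ over decompositions $\mathbf B=\sum_n\mathbf A_n$ that satisfy condition 1;*
- *the minimum dimension of a code space that contains the rows of $\mathbf B$;*
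- *the minimum of $\sum_n\dim C_n$ over subspaces with $\mathbf b_k\in C_{\mathcal M(k)}$ for all $k$.*

*Proof.* Given a decomposition, the sum of its row spaces is an admissible code space, and its column spaces are admissible $C_n$. Given a code space, choose a basis of local forms, assign each to a sender that can compute it, and expand the rows of $\mathbf B$ in this basis. Given the $C_n$, split each $\mathbf b_k$ among the senders in $\mathcal M(k)$. In both cases we obtain a decomposition of no greater cost. ∎

Thus $\operatorname{hyper-minrank}(\mathcal G)=\min_{\mathbf F}\rho(\mathbf F)$, where $\mathbf F$ ranges over the $2^\sigma$ matrices that satisfy condition 2. In a reduction we would like to prescribe this matrix, but side information only prescribes some of its zeros. The rest of this section removes that difficulty.

**Definition 2 (Generalized instance).** A generalized instance consists of typed messages and two kinds of constraints on a code space $U$.

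- A *demanded form* must belong to $U$.
- A *request* $(x,R)$, with $x\notin R$, requires that $U$ contain $x+r$ for some form $r$ supported on $R$.

Its *optimum* is the least possible $\dim U$.

By Lemma 1, hyper-minrank is the optimum in the case of no demanded forms and exactly one request per message.

Conversions from groupcast to unicast are known for a single sender [13] and for networks [14], and part (c) below follows the butterfly idea of [14]. Our setting additionally requires that the senders, the exact optimum and the bound on side information be kept under control.

**Lemma 2 (Three replacements).** *Each of the following operations increases the optimum by exactly the stated amount.*

**(a)** *Suppose that a demanded form contains two messages $x,x'$ of the same type. Add a message $y$ of that type, replace $x+x'$ by $y$ in the form, and demand $x+x'+y$. The increase is $1$.*

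**(b)** *Remove a demanded form $x_1+\dots+x_e$. For $j,c\in[e]$, add a message $y_j^c$ of the type of $x_j$, and a message $z_j^c$ of type $[N]$. Add the following requests:*

- *each of $x_j,y_j^c,z_j^c$, given the other two;*
- *each $y_j^c$, given $\{y_i^c:i\ne j\}$;*
- *each $z_1^c$, given $\{z_2^c,\dots,z_e^c\}$.*

*The increase is $e^2+e$.*

**(c)** *Remove the requests $(x,R_1),\dots,(x,R_d)$ of a message $x$, where $d\ge1$. For $i\in[d]$, add messages $u_i,v_i$ of the type of $x$. With $G_0=\{x\}$ and $G_i=\{u_i,v_i\}$, add the requests*

$$(x,G_d),\qquad (u_i,\;G_{i-1}\cup\{v_i\}),\qquad (v_i,\;R_i\cup\{u_i\})\qquad(i\in[d]).$$

*The increase is $d$.*

*Proof.* For the upper bounds, adjoin the following local forms to a solution of the old instance:

- in (a), the form $x+x'+y$;
- in (b), all $x_j+y_j^c+z_j^c$ and all $\sum_jz_j^c$, after which the space also contains each $\sum_jy_j^c$;
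- in (c), all $x+u_i+v_i$.

In each case all the new constraints are met.

For the lower bounds, let $U$ solve the new instance. A *substitution* is a linear map $\pi$ on forms that fixes the old messages and sends each new message to a possibly empty sum of old messages of its own type. It preserves locality. Hence $\pi(U)$ is a code space on the old messages, and it meets all the unchanged constraints.

*Part (a).* The substitution $\pi(y)=x+x'$ restores the old form and kills $x+x'+y\in U$.

*Part (b).* Set $\pi(y_j^c)=x_j$ and $\pi(z_j^c)=0$. We use the following observation: if two coordinates are each nonzero somewhere on a binary space, then both equal $1$ on some vector of that space. Apply it to the forms in $U$ supported on $\{x_j,y_j^c,z_j^c\}$. For every $j,c$, we obtain forms

$$x_j+y_j^c+\mu z_j^c\in U,\qquad \mu'x_j+y_j^c+z_j^c\in U, \tag{1}$$

where $\mu,\mu'\in\mathbb F$ depend on $j,c$. Let $P_c$ consist of the forms in $U$ supported on $\{y_1^c,\dots,y_e^c\}$. By the requests, each of these $e$ messages occurs in some form of $P_c$.

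Suppose that some $P_c$ contains $\sum_jy_j^c$. Then $\pi(U)$ contains $\sum_jx_j$. The $e^2$ forms of the first kind in (1), together with $e$ forms serving the last group of requests, are independent and are killed by $\pi$. Thus $\dim\pi(U)\le\dim U-e^2-e$.

Otherwise, every $P_c$ has dimension at least $2$. The spaces $P_c$ and the forms of the second kind in (1) then span at least $e^2+2e$ dimensions. The map $\pi$ sends this span into $X=\operatorname{span}(x_1,\dots,x_e)$. Hence $\pi(U)+X$ solves the old instance and has dimension at most $\dim U-(e^2+2e)+e$.

*Part (c).* Let $\xi,\tau_i,\theta_i\in U$ serve the requests of $x,u_i,v_i$, respectively. The $\tau_i$ are independent, since $\tau_i$ contains $u_i$ and no $u_j$ with $j>i$.

Suppose that $\xi$ is outside their span. Send all the new messages to zero. The $d+1$ independent forms $\xi,\tau_1,\dots,\tau_d$ are mapped into $\operatorname{span}(x)$. Hence $\pi(U)+\operatorname{span}(x)$ is a solution of dimension at most $\dim U-d$.

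Suppose instead that $\xi=\sum_{i\in I}\tau_i$, and let $g_i\neq0$ be the part of $\tau_i$ on $G_i$. Since $x$ occurs in $\xi$, we have $1\in I$ and $\tau_1=x+g_1$. If $i\in I$ and $i<d$, then $g_i$ must cancel, so $i+1\in I$ and $\tau_{i+1}=g_i+g_{i+1}$. It follows that $x+g_i\in U$ for every $i$.

Write $\theta_i=g_i'+r_i$, where $g_i'\ne0$ is supported on $G_i$ and $r_i$ is supported on $R_i$. The two nonzero forms $g_i,g_i'$ both equal $1$ at some point $(a_i,b_i)\in\mathbb F^2$. Set $\pi(u_i)=a_ix$ and $\pi(v_i)=b_ix$. Then $\pi$ kills the $d$ independent forms $x+g_i$, while $\pi(\theta_i)=x+r_i$ serves $(x,R_i)$. ∎

**Lemma 3 (Prescribing the matrix).** *Fix $N$ and $r\ge3$. Let $\mathbf B$ have $W$ ones and no zero row or column. Suppose that the ones of each row lie in columns of at most $r$ different types. In time $W^{1+o(1)}$, one can construct an integer $c$ and an $N$-sender instance $\mathcal G$, with $O(W)$ receivers and $|\mathcal R(k)|\le r$, such that*

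$$\operatorname{hyper-minrank}(\mathcal G)=\rho(\mathbf B)+c.$$

*Proof.* Demand the rows of $\mathbf B$, and apply (a) until each original row has at most one message of each type. This leaves $O(W)$ forms, each with at most $r$ messages.

Replace each form using (b). There are now $O(W)$ requests, every message has at least one, and each side-information set has size at most $r-1$.

Finally, apply (c) once to each message present at this stage. Every message then has exactly one request, with side information of size at most $r$. All the steps consist of sorting and locally rewriting lists. ∎

## III. Lower Bounds for Five Senders

We can now state the main result.

**Theorem 1.** *For every $L\in\mathrm{NTIME}(t^2)$, there is a deterministic algorithm that maps a word $w$ of length $t$, in time $t^{1+o(1)}$, to an integer $\ell$ and an instance $\mathcal G$ with*

$$N=5,\qquad K\le t^{1+o(1)},\qquad |\mathcal R(k)|\le9\ \text{ for all }k,$$

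*such that $w\in L$ if and only if $\operatorname{hyper-minrank}(\mathcal G)\le\ell$.*

The proof passes through the following problem.

**Definition 3 (Matrix system).** An $(s,g,W)$-*system* has $g$ unknown matrices $\mathbf X_1,\dots,\mathbf X_g\in\mathbb F^{s\times s}$ and at most $g$ equations. Each equation has one of the forms

$$\mathbf X_i=\mathbf P,\qquad \mathbf X_i+\mathbf X_j=\mathbf X_l,\qquad \mathbf X_i\mathbf X_j=\mathbf X_l .$$

The constant matrices $\mathbf P$ contain $W$ ones in total, and are given by the positions of these ones.

### A. From computations to matrix systems

The next lemma combines three known tools. These are the verification of a computation by sorting its memory accesses [15], Beneš networks [16], and the embedding of many independent products into one matrix product [17], [18], [19]. What we need in addition is that all the constants remain sparse.

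**Lemma 4.** *Let $L\in\mathrm{NTIME}(t^2)$. From a word $w$ of length $t$, one can construct in time $t^{1+o(1)}$ an $(s,g,W)$-system that is solvable if and only if $w\in L$. Its parameters satisfy $s,W\le t^{1+o(1)}$ and $g\le t^{o(1)}$.*

*Proof.* Modify a machine for $L$ as follows. It starts on blank two-way infinite tapes and writes a guessed word followed by an end marker, one symbol per step. It then rewinds, runs the original machine on that word, and idles after accepting. There is a constant $c_0$ such that, for every $T\ge c_0t^2$, we have $w\in L$ exactly when some accepting run of $T$ steps writes $w$ and the marker in its first $t+1$ steps.

We take $T=2^\kappa$, with $\kappa=O(\log t)$ fixed in Step 3. We identify the steps $0,\dots,T-1$ with the *addresses* in $\Omega=\{0,1\}^\kappa$.

**Step 1 (Array equations).** An *array* is an element of $\mathbb F^\Omega=(\mathbb F^2)^{\otimes\kappa}$. We allow four kinds of equations on unknown arrays:

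$$a=\text{a constant},\qquad a=b+c,\qquad a=b\odot c,\qquad a=Q_jb .$$

Here $\odot$ is the entrywise product, and $Q_j$ applies a given $Q\in\mathbb F^{2\times2}$ to the $j$th tensor factor. Each of the following operations takes $\kappa^{O(1)}$ equations.

*(i) Evaluating a Boolean circuit of size $\kappa^{O(1)}$ at all addresses.* The gates are implemented by $+$ and $\odot$. The all-ones array is obtained from the indicator of address $0$ by applying $\left[\begin{smallmatrix}1&0\\1&0\end{smallmatrix}\right]$ to every factor. Applying $\operatorname{diag}(0,1)$ to its $j$th factor gives the $j$th address bit. The circuit may therefore also read its own address.

*(ii) Asserting that one list of $T$ records, each of $O(\kappa)$ bits, is a rearrangement of another.* A list is stored as one array per bit of the record. Let $Q=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, and let $c$ be an unknown array with $c=Q_jc$. The map

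$$a\mapsto a+c\odot(a+Q_ja)$$

exchanges the entries on an arbitrary set of address pairs that differ only in bit $j$. We apply it with the same $c$ to all the arrays of a list. By Beneš's theorem [16], every permutation of $\Omega$ is a product of $2\kappa-1$ such layers, taken in the order $j=1,\dots,\kappa,\dots,1$.

*(iii) Reading the next record.* The identity $a'(\tau)=a(\tau+1\bmod T)$ holds for all $\tau$ exactly when the list $(\tau+1\bmod T,\,a'(\tau))_\tau$ is a rearrangement of $(\tau,a(\tau))_\tau$.

**Step 2 (Checking a run).** Introduce an unknown record for each step, containing the transition taken and the head positions modulo $2T$. Using (i) and (iii), we check the initial state and positions, the legality of each transition, the agreement of consecutive states and positions, and final acceptance. We check the first $t+1$ written symbols using $O(1)$ constant arrays supported on the first $t+1$ addresses.

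For each tape, use (ii) to rearrange the tuples

$$(\text{position},\ \text{step},\ \text{symbol read},\ \text{symbol written}).$$

Check that the result is in increasing lexicographic order. Check also that the first tuple at each position reads a blank, and that every other tuple reads what its predecessor wrote.

The resulting $\kappa^{O(1)}$ array equations are solvable exactly when $w\in L$. Their constants contain $O(t)$ ones.

**Step 3 (Packing arrays into matrices).** Let $p=2^{\lceil\sqrt{\log_2t}\rceil}$. Behrend's construction [17] gives, in time $p^{O(1)}$, a set $D\subseteq[p]$ of size $p^{1-o(1)}$ in which $a'+a''=2a$ forces $a=a'=a''$. Let $q$ be the largest power of two not exceeding $p|D|$, and put $m=3p$. Then $m=q^{1/2+o(1)}$.

Choose $q$ of the integer triples

$$(u,\ u+a,\ u+2a)\in[m]^3,\qquad u\in[p],\ a\in D,$$

and denote them by $(\alpha_\tau,\beta_\tau,\gamma_\tau)$, $\tau\in[q]$. Any two coordinates determine the triple. Moreover,

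$$\alpha_\tau=\alpha_{\tau'},\quad \beta_{\tau'}=\beta_{\tau''},\quad \gamma_{\tau''}=\gamma_\tau \quad\Longrightarrow\quad \tau=\tau'=\tau'', \tag{2}$$

because the three equalities give $a'+a''=2a$ for the corresponding differences.

Let $d$ be the least integer with $q^d\ge c_0t^2$. Set

$$T=q^d=t^{2+o(1)},\qquad s=m^d=t^{1+o(1)} .$$

Grouping the address bits identifies $\Omega$ with $[q]^d$. Extend $\alpha,\beta,\gamma$ coordinatewise to maps $\Omega\to[m]^d$. Property (2) continues to hold.

Let $\Phi_1,\Phi_2,\Phi_3:\mathbb F^\Omega\to\mathbb F^{s\times s}$ place $a(\tau)$ at position $(\alpha_\tau,\beta_\tau)$, $(\beta_\tau,\gamma_\tau)$, $(\alpha_\tau,\gamma_\tau)$, respectively, with zeros elsewhere. The transposed map $\Phi_i^\top$ reads these positions back. By (2),

$$a\odot b=\Phi_3^\top\big(\Phi_1(a)\,\Phi_2(b)\big).$$

Represent each unknown array $a$ by the matrix $\mathbf X_a=\Phi_1(a)$. The equation $\mathbf X_a=\Phi_1\Phi_1^\top(\mathbf X_a)$ says that a matrix has this form. Constants and sums translate directly. The other two kinds of array equations become

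$$\mathbf X_a=\Phi_1\Phi_3^\top\big(\mathbf X_b\cdot\Phi_2\Phi_1^\top(\mathbf X_c)\big),\qquad \mathbf X_a=\Phi_1Q_j\Phi_1^\top(\mathbf X_b).$$

**Step 4 (Sparse constants).** Identify $\mathbb F^{s\times s}$ with $(\mathbb F^{m\times m})^{\otimes d}$. Each linear map on matrices used in Step 3 is a tensor product of $d$ linear maps on $\mathbb F^{m\times m}$, so it can be applied one factor at a time.

Every linear map on $\mathbb F^{m\times m}$ is a sum of at most $m^4$ maps $\mathbf Y\mapsto\mathbf E\mathbf Y\mathbf E'$, where $\mathbf E,\mathbf E'$ are matrix units. On one tensor factor, such a term is multiplication on the left by $\mathbf I\otimes\mathbf E\otimes\mathbf I$ and on the right by $\mathbf I\otimes\mathbf E'\otimes\mathbf I$. Each of these constants has at most $s$ ones.

Naming all intermediate results gives a matrix system with $g\le\kappa^{O(1)}m^4=t^{o(1)}$ and $W\le gs+O(t)$. The position of each one is computable in time $t^{o(1)}$. ∎

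### B. From matrix systems to five subspaces

It is classical that five subspaces can encode two operators; see [11], [20]. Here we must force such a configuration, and impose equations on it, using only memberships $\mathbf b\in C_S$ and one bound on the total dimension.

**Lemma 5.** *From an $(s,g,W)$-system, one can construct an integer $h$ and a matrix $\mathbf B$, whose columns have types $S\subseteq[5]$, such that the system is solvable if and only if $\rho(\mathbf B)\le5h$. The matrix has $O(g^2s+W)$ ones and no zero row or column, and each row meets at most nine types. The construction takes time $(g^2s+W)^{1+o(1)}$.*

*Proof.* By adding an unknown and renumbering, we may assume that one equation is $\mathbf X_1=\mathbf 0$.

**Step 1 (Two operators).** Let $H_0$ have the basis $f_{i,c}$, where $0\le i\le g$ and $c\in[s]$. For fixed $i$, these vectors span *block $i$*. Consider the following equations on operators $\Gamma,\Lambda$ and vectors $z_{i,c}$, for $i\in[g]$ and $c\in[s]$:

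$$\Gamma f_{0,c}=0,\qquad \Gamma f_{i,c}=f_{i-1,c},\qquad \Lambda f_{0,c}=f_{g,c},\qquad \Lambda f_{i,c}=\Gamma^gz_{i,c}. \tag{3}$$

Translate the three kinds of matrix equations, for every $c\in[s]$, into

$$\Lambda f_{i,c}=\sum_{c'}\mathbf P(c',c)f_{0,c'},\qquad \Lambda(f_{i,c}+f_{j,c}+f_{l,c})=0,\qquad \Lambda\Gamma^{g-i}\Lambda^2f_{j,c}=\Lambda f_{l,c}. \tag{4}$$

We need two properties of this translation.

*(P1) If (3) and (4) have a solution on a space $H_0\oplus H_1$ with $\Gamma H_1=0$, then the matrix system is solvable.*

The image of $\Gamma^g$ is block $0$. Thus $\Lambda$ maps each block $i\ge1$ into block $0$, by some matrix $\mathbf X_i$. The operator $\Lambda\Gamma^{g-i}\Lambda$ acts on block $0$ as $\mathbf X_i$. Hence (4) states the matrix equations, column by column.

*(P2) If the matrix system is solvable, then (3) and (4) have a solution on $H_0$ with $\Gamma+\Lambda$ invertible.*

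Define $\Lambda$ from the $\mathbf X_i$ as just described, and let $z_{i,c}$ be column $c$ of $\mathbf X_i$, placed in block $g$. Since $\mathbf X_1=\mathbf 0$, the operator $\Gamma+\Lambda$ maps block $1$ onto block $0$. Modulo block $0$, it maps each block $i\ge2$ onto block $i-1$. It also maps block $0$ onto block $g$, and is therefore surjective.

Now name all intermediate vectors. Then (3) and (4) become *elementary equations*

$$\Gamma\lambda=\lambda'\qquad\text{or}\qquad\Lambda\lambda=\lambda',$$

where $\lambda,\lambda'$ are formal sums of unknown vectors and basis vectors of $H_0$. Their total length is $O(g^2s+W)$.

**Step 2 (The matrix $\mathbf B$).** Let $J$ be the number of unknown vectors plus twice the number of elementary equations. Put $H_1=\mathbb F^J$, $H=H_0\oplus H_1$ and $h=\dim H$. In $E=\mathbb F^{3h}$, name $h+J$ distinct standard basis vectors as follows:

- a vector $\hat f$ for each basis vector $f$ of $H$;
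- a vector $\hat z$ for each unknown vector $z$;
- two vectors $p,q$ for each elementary equation.

Extend the hat notation linearly to formal sums. Each membership $\mathbf b\in C_S$ in the following list contributes to $\mathbf B$ a column $\mathbf b$ of type $S$.

1. Every standard basis vector of $E$ lies in each of $C_{123},C_{124},C_{134},C_{234},C_{235},C_{145}$.
2. Every $\hat f$ lies in $C_1$. If $f\in H_1$, then $\hat f$ also lies in $C_{35}$.
3. For each elementary equation, $p+\hat\lambda\in C_{23}$ and $q+\hat\lambda'\in C_{23}$.
4. For each $\Gamma$-equation, $p\in C_{35}$, $q\in C_{34}$ and $p+q\in C_{13}$.
5. For each $\Lambda$-equation, $p\in C_{25}$, $q\in C_{24}$ and $p+q\in C_{12}$.

Each row meets the six types in item 1 and at most three others. No row or column is zero, and the size and time bounds follow from the list.

**Step 3 (Converse).** Suppose that subspaces $C_n\subseteq E$, of dimensions $d_n$, satisfy the list and that $\sum_nd_n\le5h$. Each triple in item 1 has total dimension at least $3h$. The first four triples give

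$$d_1+d_2+d_3+d_4\ge4h,$$

so $d_5\le h$. The last two give $\sum_nd_n+d_5\ge6h$, so $d_5\ge h$. Thus $d_5=h$, and the first four triple inequalities are tight. It follows that every $d_n$ equals $h$, and that each of the six triples is a direct sum decomposition of $E$.

In particular, $E=C_1\oplus C_2\oplus C_3$, and $C_4$ projects bijectively onto each summand. The vectors $\hat f$ form a basis of $C_1$, which identifies $C_1$ with $H$. Transporting this identification through $C_4$, we get $E=H^3$, with $C_1,C_2,C_3$ as the coordinate spaces and

$$C_4=\{(u,u,u):u\in H\},\qquad C_5=\{(u,\Gamma u,\Lambda u):u\in H\}. \tag{5}$$

The operators $\Gamma,\Lambda$ exist because $C_5$ is a complement of $C_{23}$. Membership of a vector $(u_1,u_2,u_3)$ now has the following meaning.

| $C_{23}$ | $C_{13}$ | $C_{12}$ | $C_{34}$ | $C_{24}$ | $C_{35}$ | $C_{25}$ |
|---|---|---|---|---|---|---|
| $u_1=0$ | $u_2=0$ | $u_3=0$ | $u_2=u_1$ | $u_3=u_1$ | $u_2=\Gamma u_1$ | $u_3=\Lambda u_1$ |

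Assign to each unknown $z$ the first coordinate of $\hat z$. Item 2 gives $\Gamma H_1=0$, and item 3 gives $p_1=\lambda$ and $q_1=\lambda'$. Item 4 then gives

$$\Gamma\lambda=p_2=q_2=q_1=\lambda' .$$

Item 5 gives the $\Lambda$-equations in the same way. By (P1), the matrix system is solvable.

**Step 4 (Achievability).** Take the solution in (P2), and extend it by $\Gamma=0$ and $\Lambda=\mathbf I$ on $H_1$. Then $\Gamma+\Lambda$ is invertible on $H$. In $H^3$, let $C_1,C_2,C_3$ be the coordinate spaces, and define $C_4,C_5$ by (5).

The first five triples in item 1 clearly span $H^3$. The sixth does as well, because $C_{14}=\{u_2=u_3\}$ and $\Gamma+\Lambda$ is invertible.

Give each of the $J$ vectors $\hat z,p,q$ its own basis vector $\eta_z,\eta_p,\eta_q$ of $H_1$. Map

$$\hat f\mapsto(f,0,0),\qquad \hat z\mapsto(z,0,\eta_z),$$

and, using the values of $\lambda,\lambda'$ in the solution, map

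$$\begin{aligned}p&\mapsto(\lambda,\lambda',\eta_p),& q&\mapsto(\lambda',\lambda',\eta_q)&&\text{for a $\Gamma$-equation},\\ p&\mapsto(\lambda,\eta_p,\lambda'),& q&\mapsto(\lambda',\eta_q,\lambda')&&\text{for a $\Lambda$-equation}.\end{aligned}$$

By the table, these images satisfy items 2–5. They are also linearly independent. Indeed, the images of the $\hat f$ form a basis of $H\times0\times0$, and the other images are distinct basis vectors modulo $H\times H_0\times H_0$.

The map therefore extends to an isomorphism $E\to H^3$. The preimages of the five subspaces show that $\rho(\mathbf B)\le5h$. ∎

*Proof of Theorem 1.* Apply Lemma 4, then Lemma 5, and then Lemma 3 with $r=9$. Put $\ell=5h+c$. The number of receivers is $O(g^2s+W)\le t^{1+o(1)}$, and the total time is $t^{1+o(1)}$. ∎

### C. Consequences under bounded replication

**Corollary 1.** *Fix rational numbers $\alpha\in(1/2,1]$ and $\delta\in(0,1]$. Consider the problem of deciding whether $\operatorname{hyper-minrank}(\mathcal G)\le\ell$ for instances with*

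$$N=5,\qquad |\mathcal R(k)|\le9,\qquad \Delta\le\delta K^\alpha .$$

**(a)** *For every $\epsilon>0$, this problem has no nondeterministic algorithm of time $O(K^{2\alpha-\epsilon})$.*

**(b)** *If it has a deterministic algorithm of time $2^{O(K^\beta)}$, with $\beta>0$, then every language in $\mathrm{NTIME}(t^2)$ is decidable in deterministic time $2^{t^{\beta/\alpha+o(1)}}$. In particular, ES implies $\beta\ge2\alpha$.*

*Proof.* An instance from Theorem 1 has $K_0\le t^{1+o(1)}$ receivers and $\Delta\le4K_0$. Add messages stored only at sender 1, known to no receiver, and requested without side information. Each raises the optimum by exactly one, as is seen by substituting zero for it, and none changes $\Delta$. Stop at

$$K=\lceil(4K_0/\delta)^{1/\alpha}\rceil\le t^{1/\alpha+o(1)} .$$

This proves (b).

An algorithm as in (a) would decide every language in $\mathrm{NTIME}(t^2)$ in nondeterministic time $t^{1/\alpha+o(1)}+t^{2-\epsilon/\alpha+o(1)}$. Both exponents are below $2$. This contradicts Cook's hierarchy theorem [21], which states that $\mathrm{NTIME}(t^a)\subsetneq\mathrm{NTIME}(t^b)$ for $1\le a<b$. ∎

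**Remark 1 (The unconditional bound).** For $\alpha=1$, $\delta=1/10$ and large $K$, the instances satisfy the condition $r_0/K+\delta\le(1+\delta)^2/(2N)$ of [6, Lemma 5], with $r_0=9$. Part (a) also limits certificates of achievability in this regime. A sound certificate system that can be checked in time $O(K^{2-\epsilon})$, whether it uses clique covers or any other structure, must miss the optimal linear length on infinitely many instances.

**Remark 2 (The hypothesis).** ES concerns uniform algorithms. This restriction is necessary, since a table of size $2^{O(K\log K)}$ holds the answers to all the instances in Corollary 1.

We do not know how to derive ES from the Exponential Time Hypothesis. A claimed refutation of the latter is reported in [9], and we have not examined it. A $2^{o(v)}$ algorithm for 3-SAT on $v$ variables would not by itself contradict ES, whereas a $2^{O(v^{1-\epsilon})}$ algorithm would. Theorem 1, part (a), and the implication in part (b) hold in either case.

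## IV. Algorithms

### A. Any number of senders

The first algorithm guesses kernels and then solves linear equations, a standard idea for MinRank problems [22]. The saving comes from guessing only on the replicated coordinates.

**Theorem 2.** *The hyper-minrank, and a fitting matrix that attains it, can be computed deterministically in time $2^{\sigma+\Delta^2/2+6\Delta}\operatorname{poly}(K,N)$.*

*Proof.* Let $D_n\subseteq\mathcal M_n$ consist of the messages that some other sender also stores. Then $|D_n|\le\Delta$ and $\sum_n|D_n|\le2\Delta$. The space $\mathbb F^a$ has at most $2^{a^2/4+3a}$ subspaces, which can be listed by reduced echelon forms. Hence there are at most $2^{\Delta^2/2+6\Delta}$ tuples of subspaces $Z_n\subseteq\mathbb F^{D_n}$.

Enumerate these tuples together with the $2^\sigma$ matrices $\mathbf F$. Let $V_n$ be spanned by the columns of $\mathbf F$ indexed by $\mathcal M_n\setminus D_n$. Solve the linear system in the $\mathbf A_n$ that consists of condition 1 of Definition 1 and

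$$\sum_n\mathbf A_n=\mathbf F,\qquad \mathbf A_n(:,D_n)\,Z_n\subseteq V_n\quad(n\in[N]).$$

Every solution fits $\mathcal G$ and satisfies

$$\operatorname{rank}\mathbf A_n\le\dim V_n+|D_n|-\dim Z_n. \tag{6}$$

For an optimal fitting $\mathbf A^\star$, take $\mathbf F=\sum_n\mathbf A_n^\star$ and $Z_n=\{z:\mathbf A_n^\star(:,D_n)z\in V_n\}$. The system is then solvable, and the right side of (6) equals $\operatorname{rank}\mathbf A_n^\star$. Thus the cheapest solution found is optimal. ∎

### B. At most four senders

**Theorem 3.** *For $N\le4$ and arbitrary replication, the hyper-minrank, and a fitting matrix that attains it, can be computed deterministically in time $2^{\sigma+O(K)}$.*

We first need a search procedure. It keeps only a basis of the relevant vectors at each stage, as in the identity test of Raz and Shpilka [23].

**Lemma 6.** *Given a basis $\mathbf Y_1,\dots,\mathbf Y_a$ of a space of binary $K\times K$ matrices, one can find an invertible member, or determine that none exists, in deterministic time $2^{O(K)}$.*

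*Proof.* Let $\mu(\mathbf Y)$ list all the minors of $\mathbf Y$, including the empty minor $1$. This vector has length at most $4^K$. By the expansion of the determinant of a sum, $\mu(\mathbf Y+\mathbf Y_i)$ is a linear function of $\mu(\mathbf Y)$ for fixed $\mathbf Y_i$.

Start with $\mathcal Y_0=\{\mathbf 0\}$. Let $\mathcal Y_i$ be a maximal subset of $\mathcal Y_{i-1}\cup(\mathcal Y_{i-1}+\mathbf Y_i)$ with independent $\mu$-vectors. By induction, these vectors span $\mu(\mathbf Y)$ for every $\mathbf Y\in\operatorname{span}(\mathbf Y_1,\dots,\mathbf Y_i)$.

The determinant is a coordinate of $\mu$. Hence the space has an invertible member exactly when $\mathcal Y_a$ does. There are $a\le K^2$ stages, and $|\mathcal Y_i|\le4^K$ throughout. ∎

*Proof of Theorem 3.* Adding empty senders, we may assume that $N=4$. Two quadruples of subspaces are *isomorphic* if an invertible linear map carries one to the other.

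**Step 1 (Counting quadruples).** We use the classification of quadruples [11], in the form valid over every field [24]. It gives an absolute constant $c$ such that, in each ambient dimension $j$, all but at most $c$ classes of indecomposable quadruples have the form

$$\big(H\times0,\ \ 0\times H,\ \ \{(u,u)\},\ \ \{(u,\mathbf Pu)\}\big),$$

where $\dim H=j/2$ and $\mathbf P$ is a companion matrix. Over $\mathbb F_2$, there are thus at most $c+2^{j/2}\le(c+2)^j$ indecomposable classes in dimension $j$.

Every quadruple is a direct sum of indecomposable ones. Summing over the compositions of $K$ shows that $\mathbb F^K$ carries at most $(2c+4)^K$ classes.

**Step 2 (Listing representatives).** Two quadruples with equal dimensions are isomorphic exactly when the linear space

$$\{\mathbf Y:\mathbf YC_n\subseteq C_n'\text{ for all }n\}$$

has an invertible member. Lemma 6 tests this.

Begin a list with the zero quadruple. For each listed quadruple, try all $4\cdot2^K$ ways of adjoining one vector to one subspace, and list each result whose class is new. Induction on $\sum_n\dim C_n$ shows that every class is reached. By Step 1, this takes time $2^{O(K)}$.

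**Step 3 (Selecting the optimum).** For each $\mathbf F$ and each listed quadruple, use Lemma 6 to search for an invertible member of

$$\{\mathbf Y:\ \mathbf Y\,\mathbf F(:,k)\in C_{\mathcal M(k)}\text{ for all }k\}.$$

By Lemma 1, the least $\sum_n\dim C_n$ among the successful trials is the hyper-minrank. Splitting the columns of $\mathbf F$ among the spaces $\mathbf Y^{-1}C_n$ gives an optimal fitting. ∎

### C. Comparison

Under ES, the term $K$ in these exponents cannot be replaced by $K^{1-\epsilon}$, even for one sender. To see this, take a graph with no isolated vertices. Introduce a message $x_v$ for each vertex and a message $y_e$ for each edge. For each edge $e=uv$, demand $x_u+x_v+y_e$ and add the request $(x_u,\{y_e\})$.

A code space containing the demanded form meets this request exactly when it contains $x_u$ or $x_v$. The demanded forms and the $x_v$ are independent, so the optimum is the number of edges plus the vertex cover number. Lemma 2(b) and (c) turn this into a unicast instance of linear size with $|\mathcal R(k)|\le3$.

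Every language in $\mathrm{NTIME}(t^2)$ reduces in polynomial time to 3-SAT instances of size $t^{2+o(1)}$ [25], and hence to vertex cover instances of that size. An exponent $O(K^{1-\epsilon})$ would therefore contradict ES.

Now fix $N$ and a side-information bound $r_0\ge9$, and let $\Delta\le K^\alpha$ for a rational $\alpha\in[0,1]$. Corollary 1 extends to $N>5$ by giving each additional sender one padding message. The table lists the resulting bounds on the logarithm of the running time.

| Setting | [5], [6] | Theorems 2 and 3 | Impossible under ES, for every $\epsilon>0$ |
|---|---|---|---|
| $2\le N\le4$ | $O(K^{1+\alpha})$ | $O(K)$ | $O(K^{1-\epsilon})$ |
| $N\ge5$, $\alpha\le1/2$ | $O(K^{1+\alpha})$ | $O(K)$ | $O(K^{1-\epsilon})$ |
| $N\ge5$, $\alpha>1/2$ | $O(K^{1+\alpha})$ | $O(K^{2\alpha})$ | $O(K^{2\alpha-\epsilon})$ |

## V. Conclusions

We have shown that binary scalar linear index coding with five senders and bounded side information simulates nondeterministic computations of nearly quadratic length. This gives an unconditional, nearly quadratic time lower bound for hyper-minrank in the bounded-replication regime of [6]. The replication term $K\Delta$ in the known exact algorithms can be lowered to $O(\Delta^2)$ in general, and to $O(K)$ for at most four senders. In the range of the table, and under ES, the resulting exponents are optimal up to a factor $K^{o(1)}$.

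*Future directions.* Three questions remain open here.

- What is the smallest side-information bound that can replace nine in Theorem 1?
- Does the simulation hold over larger fields? The proof of Lemma 2 uses the binary field.
- Do the lower bounds persist when the hyper-minrank is only to be approximated within a constant factor?
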